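# A Short Proof, Under a Corrected Hypothesis, of the Bias and Variance Expansions for a Multivariate Difference-Based Variance Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kim and Park (2006) stated expansions for the conditional bias and variance of a variance estimator built from close pairs of multivariate predictors. We give a short proof, based on one identity and one counting lemma. The original hypotheses need a correction: they allow an example, with a normal design, in which the conditional bias diverges. We therefore add a tail condition, which is automatic when the regression function has a bounded gradient or the design has compact support. We then obtain both expansions, with the original constants, in every dimension $d$ and for all bandwidths with $h\to0$ and $n^2h^d\to\infty$. For normal errors, the added condition is also necessary for the expansions to hold along all such bandwidth sequences.

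*AMS 2000 subject classifications.* Primary 62G08; Secondary 62G20.
*Keywords.* Variance estimation, multivariate regression, close pairs, $U$-statistics.

## 1. Introduction

Suppose that we observe

$$Y_i=m(X_i)+\epsilon_i\qquad(1\le i\le n),\tag{1.1}$$

where the $X_i$ are independent with a common density $f$ on $\mathbb R^d$. The errors are i.i.d. and independent of the design, with mean zero, variance $\tau$ and a finite fourth moment. The problem is to estimate $\tau$ without knowing $m$.

One family of estimators uses the residuals from a nonparametric fit (Hall and Marron, 1990). Another uses differences of neighbouring responses (Rice, 1984; Hall *et al.*, 1990). For a random design, neighbours can be chosen by matching predictors, as in Müller *et al.* (2003). Lee, Kim and Park (2006), henceforth LKP, average squared differences over all pairs of predictors within distance $h$. Their Theorem 1 gives the leading terms of the conditional bias and variance for arbitrary $d$.

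Related pairwise estimators are analysed by Shen *et al.* (2020), Aronow and Lopatto (2026) and Dobriban *et al.* (2026). Those works concern rates over Hölder classes, with bounded design densities. The only proof we know of the expansions with their constants is the original one. It uses ten moment estimates, stated without derivation, and four separate variance calculations. Two of the estimates, (3.8) and (3.9) of LKP, require $\int f^4<\infty$ and $\int f^5<\infty$ by Fatou's lemma, although only $\int f^3<\infty$ is assumed.

The proof in this paper needs no moment asymptotics involving more than three design points, and has a single variance bound for the design. Hölder's inequality limits the probability of any small ball. This bounds the variance of a count of close pairs or triples in terms of its mean, so that higher moments never have to be evaluated.

We do not prove the theorem of LKP under its printed hypotheses alone, because in that form it is false (Theorem 2(ii)). We prove its full conclusion after adding a tail condition (B). Among the pairs $(f,m)$ allowed by LKP, this condition selects exactly those for which the conclusion holds for all error distributions and all permitted bandwidths (Theorems 1 and 2(i)).

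Conditioning on the design and reducing to counts of pairs and triples are ideas of LKP. Bounding a variance through overlapping index sets goes back to Hoeffding (1948). Counts of close points are studied by Jammalamadaka and Janson (1986) and Penrose (2003, Chapter 3). The result closest to our lemma is Theorem 1 of Källberg and Seleznjev (2012), a law of large numbers for the number of close $k$-tuples. It assumes either $f\in L^{2k-1}$ and $n^kh^{d(k-1)}\to\infty$, or $f\in L^k$ and $nh^{d(k-1)}\to\infty$. For $k=3$, neither case covers the present setting, so we prove what we need directly.

## 2. Results

Put $I_{ii}=0$, and

$$I_{ij}=I(|X_i-X_j|\le h)\quad(i\ne j),\qquad M_{ij}=\{m(X_i)-m(X_j)\}I_{ij},\qquad N=\sum_{i,j}I_{ij}.$$

The estimator of LKP is

$$\hat\tau_h=(2N)^{-1}\sum_{i,j}(Y_i-Y_j)^2I_{ij}.$$

It may be defined arbitrarily on $\{N=0\}$, an event whose probability will tend to zero. We call a bandwidth sequence $h=h_n$ *admissible* if $h\to0$ and $n^2h^d\to\infty$.

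The conditions of LKP are as follows.

**(A)** The function $m$ has a continuous gradient $m'$ on $\mathbb R^d$, $\int f^3<\infty$, and $\int|m'|^2f^2<\infty$.

They also take $f$ to be continuous, which we shall not need. Since $f$ is a density, (A) implies $\int f^2<\infty$. The additional condition (B) has two parts, and concerns only $f$ and $m$.

**(B1)** $\displaystyle\lim_{K\to\infty}\limsup_{h\to0}\delta_K(h)=0$, where $\delta_K(h)=h^{-d}E\,(h^{-2}M_{12}^2-K)_+$.

**(B2)** $EM_{12}M_{13}=o(h^{2d})$ as $h\to0$.

If $m$ is Lipschitz on the support of $f$, then $|M_{ij}|\le ChI_{ij}$. In that case $\delta_K=0$ for $K\ge C^2$, and $EM_{12}M_{13}=O(h^{2d+2})$, so (B) holds. Proposition 1 below gives a more general criterion.

Let $\nu_0=\int_{|t|\le1}dt$, $\nu_2=\int_{|t|\le1}t_1^2\,dt$ and $\gamma=\nu_2\int|m'|^2f^2$. The constants of LKP are

$$c_1=\frac{\gamma}{2\nu_0\int f^2},\qquad c_2=\frac{\int f^3}{(\int f^2)^2}\,\mathrm{Var}(\epsilon^2),\qquad c_3=\frac{E\epsilon^4+\tau^2}{\nu_0\int f^2}.$$

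**Theorem 1.** *Assume (A) and (B). For every admissible bandwidth sequence,*

$$E(\hat\tau_h-\tau\mid X_1,\dots,X_n)=c_1h^2+o_p(h^2),\tag{2.1}$$

$$\mathrm{Var}(\hat\tau_h-\tau\mid X_1,\dots,X_n)=c_2n^{-1}+c_3n^{-2}h^{-d}+o_p(n^{-1}+n^{-2}h^{-d}).\tag{2.2}$$

In particular, under (A) and (B), the choice $h\asymp n^{-2/(d+4)}$ gives a conditional mean squared error of $O_p(n^{-1}+n^{-8/(d+4)})$. This is the root-$n$ rate for $d\le4$.

The next result shows that (B) cannot be removed or weakened in this statement.

**Theorem 2.** *(i) Assume (A), and let the errors be normal with $\tau>0$. If (2.1) and (2.2) hold for every admissible bandwidth sequence, then (B) holds.*

*(ii) Let $d=1$, let $f$ be the standard normal density, and let $m(x)=e^{x^2/2}/(1+x^2)$. Then (A) holds and $f$ is continuous. However, for the admissible sequence $h=(\log n)^{-1/4}$, the conditional bias of $\hat\tau_h$ tends to infinity in probability.*

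In the original proof, (B) enters unannounced. Estimate (3.10) of LKP implies (B2), and their (3.11) implies (B1), as shown at (4.1) below. Theorem 1 therefore covers every case in which those estimates are valid.

**Proposition 1.** *Assume (A). Then (B) holds if, for some $\eta>0$, the function $g(x)=\sup_{|u|\le\eta}|m'(x+u)|$ satisfies $\int g^2(f^2+f^3)<\infty$.*

This includes every bounded gradient, every compactly supported design, and polynomial $m$ with a normal design.

## 3. Proof of Theorem 1

Write $s_k=n^kh^{d(k-1)}$, so that $s_2\to\infty$ and $s_3/s_2^2=n^{-1}$. Define

$$D_i=\sum_jI_{ij},\qquad r_i=\sum_jM_{ij},$$

$$T=\sum_iD_i(D_i-1),\qquad Q=\sum_{i,j}M_{ij}^2,\qquad R=\sum_ir_i^2.$$

Expanding the squares in $\hat\tau_h$ gives

$$N\hat\tau_h=\tfrac12Q+\sum_i(D_i\epsilon_i^2+2r_i\epsilon_i)-2\sum_{i<j}I_{ij}\epsilon_i\epsilon_j.$$

Given the design, the terms of the two sums are pairwise uncorrelated. Since $\sum D_i=N$ and $\sum D_i^2=N+T$, we read off

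$$E(\hat\tau_h-\tau\mid X_1,\dots,X_n)=Q/(2N),\tag{3.1}$$

$$N^2\,\mathrm{Var}(\hat\tau_h\mid X_1,\dots,X_n)=(E\epsilon^4+\tau^2)N+\mathrm{Var}(\epsilon^2)\,T+4\tau R+4E(\epsilon^3)\sum_iD_ir_i.\tag{3.2}$$

One lemma handles $N$, $T$ and $Q$.

**Lemma 1.** *Let $k\in\{2,3\}$ and $f\in L^k$. Let $w_h:(\mathbb R^d)^k\to[0,K]$ be measurable, and suppose that $w_h(x,x+ht_2,\dots,x+ht_k)\to w(x,t)$ pointwise as $h\to0$, where $t=(t_2,\dots,t_k)$. For each $k$-tuple $\alpha=(i_1,\dots,i_k)$ of distinct indices, put*

$$Z_\alpha=w_h(X_{i_1},\dots,X_{i_k})\prod_{l=2}^kI_{i_1i_l}.$$

*Let $U=\sum_\alpha Z_\alpha$ and $a=\iint w(x,t)f(x)^k\,dx\,dt$, where each $t_l$ ranges over the unit ball. Then $h^{-d(k-1)}EZ_\alpha\to a$ as $h\to0$, and for admissible bandwidths*

$$E|U-as_k|=o(s_2+s_k).$$

*Proof.* A change of variables gives

$$h^{-d(k-1)}EZ_\alpha=\iint w_h(x,x+ht_2,\dots,x+ht_k)\,f(x)\prod_{l=2}^kf(x+ht_l)\,dx\,dt.$$

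By Hölder's inequality, replacing each $f(x+ht_l)$ by $f(x)$ changes this integral by $O(\sup_{|u|\le h}\|f(\cdot+u)-f\|_k)$. This tends to zero because translation is continuous in $L^k$. Dominated convergence then gives the limit $a$, and hence $EU=as_k+o(s_k)$.

For the variance, Hölder's inequality gives

$$\rho:=\sup_xP(|X_1-x|\le2h)\le\|f\|_k\{\nu_0(2h)^d\}^{1-1/k},\qquad\text{so}\quad n\rho=O(s_k^{1/k}).$$

Fix $\alpha$, and let $\beta$ share an index $i$ with $\alpha$. Then $Z_\beta$ vanishes unless all the points indexed by $\beta$ lie within $2h$ of $X_i$. Given the points indexed by $\alpha$, the conditional mean of $Z_\beta$ is therefore at most $K\rho^j$, where $j$ is the number of indices of $\beta$ outside $\alpha$.

The shared index and its position in $\beta$ can be chosen in $k^2$ ways. Each of the other $k-1$ positions holds either one of the $k$ indices of $\alpha$, or one of at most $n$ new indices, which contributes a factor $\rho$. So these conditional means sum to at most $Kk^2(k+n\rho)^{k-1}$. Disjoint tuples give independent terms, and thus

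$$\mathrm{Var}(U)\le\sum_\alpha\sum_{\beta\cap\alpha\ne\emptyset}EZ_\alpha Z_\beta\le Kk^2(k+n\rho)^{k-1}EU=O\{(s_2+s_k)^{2-1/k}\}.$$

Since $s_2\to\infty$, this is $o\{(s_2+s_k)^2\}$. ∎

Taking $w_h=1$, with $k=2$ and then $k=3$, we obtain

$$N=s_2\,\nu_0\int f^2+o_p(s_2),\qquad T=s_3\,\nu_0^2\int f^3+o_p(s_2+s_3).\tag{3.3}$$

Next take $k=2$ and $w_h(x,y)=\min[K,\,h^{-2}\{m(x)-m(y)\}^2]$. The constant in the lemma is then

$$a_K=\iint_{|t|\le1}\min[K,\{m'(x)\cdot t\}^2]\,f(x)^2\,dx\,dt,$$

which increases to $\gamma$ as $K\to\infty$. The difference $h^{-2}Q-U$ is nonnegative, with mean at most $s_2\delta_K(h)$. Hence

$$\limsup_{n\to\infty}E\Big|\frac{Q}{h^2s_2}-\gamma\Big|\le(\gamma-a_K)+\limsup_{h\to0}\delta_K(h).$$

Letting $K\to\infty$ and using (B1), we get

$$E|Q-\gamma h^2s_2|=o(h^2s_2).\tag{3.4}$$

Together with (3.1) and (3.3), this proves (2.1).

Finally, (3.4) and (B2) give

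$$ER=EQ+n(n-1)(n-2)EM_{12}M_{13}=o(s_2+s_3).$$

Thus $R=o_p(s_2+s_3)$, and also $|\sum D_ir_i|\le\{(N+T)R\}^{1/2}=o_p(s_2+s_3)$. The last two terms of (3.2) are therefore negligible. Substituting (3.3) into (3.2) and dividing by $N^2$ proves (2.2). ∎

## 4. Proofs of Theorem 2 and Proposition 1

Nothing in this section is needed for Theorem 1. Note that Lemma 1 and (3.1)–(3.3) were obtained without (B).

*Proof of Theorem 2(i).* We start with a diagonal argument. Suppose that statistics $Z(n,h)$ converge in probability to $z(h)\in[0,\infty]$ for each small fixed $h$, and to a finite constant $c$ along every admissible sequence. We claim that $z(h)\to c$ as $h\to0$.

If not, there are $\theta>0$ and $b_l\downarrow0$ with $|z(b_l)-c|>2\theta$. Choose $n_1<n_2<\cdots$ such that $n_l^2b_l^d\ge l$ and $P\{|Z(n_l,b_l)-c|>\theta\}>1/2$. The sequence $h_n=b_l$ for $n_l\le n<n_{l+1}$ is admissible, which is a contradiction.

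To identify $z(h)$ we use the strong law for $U$-statistics: a $U$-statistic with a fixed integrable kernel converges almost surely to the mean of the kernel (Serfling, 1980, Section 5.4). By truncation, this extends to nonnegative kernels with infinite mean.

First take $Z=Q/(h^2s_2)$, for which $z(h)=h^{-d-2}EM_{12}^2$. By (2.1), (3.1) and (3.3), we have $c=\gamma$. Hence $h^{-d-2}EM_{12}^2\to\gamma$, which is (3.11) of LKP. The first assertion of Lemma 1 now gives

$$\delta_K(h)=h^{-d-2}EM_{12}^2-h^{-d}E\min(K,h^{-2}M_{12}^2)\longrightarrow\gamma-a_K\qquad(h\to0),\tag{4.1}$$

and (B1) follows.

Next take $Z=R/(s_2+s_3)$. We now know that $EM_{12}^2<\infty$ for small $h$, so $z(h)=h^{-2d}EM_{12}M_{13}$. Since $E\epsilon^3=0$ and $\tau>0$, comparing (2.2) with (3.2) and (3.3) shows that $c=0$. This is (B2). ∎

*Proof of Theorem 2(ii).* We have $m'(x)=x\,m(x)(x^2-1)/(x^2+1)$. Hence $|m'(x)|f(x)\le|x|/(1+x^2)$, and (A) holds. Also, $m$ is increasing on $[1,\infty)$.

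Put $b=h^{-2}=(\log n)^{1/2}$, and consider the intervals $J=[b,b+h/4]$ and $J'=[b+3h/4,b+h]$. The numbers of design points in them are binomial, with means at least $nhf(b+h/4)/4$ and $nhf(b+h)/4$ respectively. Both means diverge, because

$$nhf(b+h)=(2\pi)^{-1/2}\,h\,n^{1/2}\exp(-h^{-1}-h^2/2)\to\infty.$$

With probability tending to one, each count is therefore at least half its mean.

Every $x\in J$ is within $h$ of every $y\in J'$. Moreover, $m(b+h/4)/m(b+3h/4)\sim e^{-bh/2}\to0$, so $m(y)-m(x)\ge m(b+3h/4)/2$ for large $n$. As $N\le n^2$, it follows that, with probability tending to one,

$$\frac{Q}{2N}\ge\frac{h^2}{256}\,f(b+h/4)\,f(b+h)\,m(b+3h/4)^2=\frac{h^2\exp(bh/4+h^2/32)}{512\pi\{1+(b+3h/4)^2\}^2}.$$

The right side is asymptotic to $h^{10}e^{1/(4h)}/(512\pi)$, which tends to infinity. The claim follows from (3.1). ∎

*Proof of Proposition 1.* For any measurable $v\ge0$, the change of variables in Lemma 1 and Hölder's inequality give

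$$E\{v(X_1)\cdots v(X_k)\,I_{12}\cdots I_{1k}\}\le(\nu_0h^d)^{k-1}\int(vf)^k.\tag{4.2}$$

For $h\le\eta$, the mean value theorem gives $|M_{ij}|\le hI_{ij}\min\{g(X_i),g(X_j)\}$.

With $v=g\,I(g^2>K)$, we therefore have $(h^{-2}M_{12}^2-K)_+\le v(X_1)v(X_2)I_{12}$. By (4.2), $\delta_K(h)\le\nu_0\int_{g^2>K}g^2f^2$, which proves (B1).

With $v=g^{2/3}$, we have $|M_{12}M_{13}|\le h^2v(X_1)v(X_2)v(X_3)I_{12}I_{13}$. By (4.2), $E|M_{12}M_{13}|\le\nu_0^2h^{2d+2}\int g^2f^3$, which proves (B2). ∎
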